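# Loss-Independent Metric Fitting of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fitting of a metric, or of a quasi-metric when the data are directed, to dissimilarities that violate the triangle inequality. Existing guarantees are tied to a loss chosen in advance, which is either convex or the number of modified entries. We show that no such choice is needed. Let $A$ be the data and $Y$ any fit of least total absolute deviation. For every quasi-metric $D$ and every tolerance $t\ge 0$, if $A$ is within $t$ of $D$ on all but $k$ entries, then $Y$ is within $9t$ of $D$ on all but $22k$ entries. Hence, one linear program gives a constant-factor approximation simultaneously for all symmetric norms, all concave losses, and the usual losses of robust statistics at every scale. No $\ell_p$ fit with $p>1$ has this property, and no method has it for ultrametrics. We also obtain $8$-approximations for turning an asymmetric network into a quasi-metric or a quasi-ultrametric with the fewest modifications.

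## 1 Introduction

The task of fitting a metric to measured dissimilarities takes different forms according to whether the errors are small and widespread, large and rare, or of both kinds. The task arises because many algorithms for clustering and nearest neighbor search rely on the triangle inequality, which measurements need not obey. The first form is the best understood. It leads to the metric nearness problem of Brickell et al. (2008), in which the $\ell_p$ distance to the data is minimized by convex programming for some $1\le p\le\infty$.

When errors are large and rare, the natural loss is the number of modified entries (Gilbert and Jain 2017; Fan et al. 2018). Minimizing it is NP-hard and is known as the metric violation distance problem. Cohen-Addad et al. (2022) gave an $O(\log n)$-approximation on $n$ points, and Bandyapadhyay et al. (2026) gave a linear kernel. Constant factors are known for symmetric ultrametrics (Cohen-Addad et al. 2022; Charikar and Gao 2024). Gilbert and Jain (2017) proposed $\ell_1$ minimization as a heuristic, and the recent preprint *Metric Repair and Testing via Metric Nearness* (2026) develops the connection between nearness and sparse repair. We claim no novelty for the idea that an $\ell_1$ fit can be sparse, nor for a constant factor for metric violation distance on symmetric data.

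Neither formulation covers errors of both kinds. A single gross error makes a bound in $\ell_p$ norm uninformative, while a slight perturbation of every entry does the same to a bound on the number of modifications. Robust statistics offers nonconvex losses for this situation, such as truncated squares or $|x|^p$ with $0<p<1$. To our knowledge, it has been open whether metric fitting under these losses admits a constant-factor approximation. The same holds for the number of modifications when the data are asymmetric, as travel times and measures of influence usually are.

We settle these questions by proving that a single fit has two properties, which Section 3 states formally:

> *(P1) Property of Stability.* If the data are close to a quasi-metric on all but a few entries, then the fit is close to that quasi-metric on all but a few entries.

> *(P2) Property of Loss Independence.* The sorted residuals of the fit are dominated by those of every other quasi-metric, up to constant factors in size and in rank.

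Property (P1) is in the spirit of stable recovery and instance optimality in compressed sensing (Candès et al. 2006; Cohen et al. 2009). Property (P2) strengthens approximation in all norms at once (Azar et al. 2004), which has been achieved for the errors per node in correlation clustering (Davies et al. 2024).

Section 2 introduces notation and describes $\ell_1$ fits in terms of flows. Section 3 shows that (P1) and (P2) are equivalent and derives their consequences for specific losses. Our main result is that every $\ell_1$ fit satisfies both, with no assumption on the errors (Section 4). This carries over to symmetric networks with the same constants (Section 4.1). Section 5 examines other convex programs and hierarchical structures, and Section 6 concludes. The longer proofs are collected in the Appendix (Section 7).

## 2 Preliminaries

Let $X$ be a set of $n\ge3$ nodes and $E$ the set of ordered pairs of distinct nodes. A *network* is a function $A:E\to(0,\infty)$, not necessarily symmetric. A *quasi-metric* is a function $D:E\to[0,\infty)$ such that

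$$D(a,c)\le D(a,b)+D(b,c)\tag{1}$$

for all distinct $a,b,c$. We call a symmetric quasi-metric a *metric*. Functions on $E$ are extended by zero to pairs $(x,x)$. For $B:E\to\mathbb R$ and $t\ge0$, write

$$\nu_t(B):=\big|\{e\in E:|B(e)|>t\}\big|.$$

An *$\ell_1$ fit* of $A$ is a quasi-metric $Y$ that minimizes $\sum_{e}|Y(e)-A(e)|$. For rational data, one can be computed in polynomial time by linear programming.

Let $\sigma:=\min_e A(e)>0$. If a real-valued function $B$ satisfies (1), then so does $\max(B,\sigma)$, and the latter is strictly closer to $A$ unless $B\ge\sigma$. Consequently, every $\ell_1$ fit is strictly positive and is optimal among all real-valued solutions of (1).

### 2.1 Fits as flows

Fix an $\ell_1$ fit $Y$. A *chain* is a sequence $C=[x_0,\dots,x_l]$ with $l\ge1$ in which consecutive nodes differ. Its *links* are the pairs $(x_i,x_{i+1})$ and its *base* is $(x_0,x_l)$. The chain is a *geodesic* if

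$$Y(x_0,x_l)=\sum_i Y(x_i,x_{i+1}).$$

A geodesic with three nodes is called a *triple*. The following facts are immediate from (1) and the positivity of $Y$.

> *(G1)* The nodes of a geodesic are distinct, and every subsequence with at least two nodes is a geodesic.

> *(G2)* Replacing a link $e$ of a geodesic by a geodesic with base $e$ produces a geodesic.

> *(G3)* If $[u,s,v]$ is a triple, then neither $[s,u,v]$ nor $[u,v,s]$ is a triple.

A *flow* assigns a weight $\mu(C)\ge0$ to each geodesic $C$ with at least two links. The *load* $\ell(e)$ is the total weight of the geodesics having $e$ as a link. The *demand* $d(e)$ is the total weight of those having $e$ as base.

**Proposition 1.** *There is a flow such that $\ell(e)\le1$ and $d(e)\le1$ for all $e$, and*

$$Y(e)>A(e)\ \Rightarrow\ \ell(e)=1,\ d(e)=0,\qquad\quad Y(e)<A(e)\ \Rightarrow\ \ell(e)=0,\ d(e)=1.\tag{2}$$

*Proof.* The real solutions of (1) form a polyhedral cone. It is also described by the inequalities that bound the base of each chain of distinct nodes by the sum of its links, and those tight at $Y$ correspond to geodesics. The optimality conditions on this cone give multipliers $\mu\ge0$ for which $\ell-d$ is a subgradient of the objective at $Y$. That is, $|\ell(e)-d(e)|\le1$ for all $e$, and $\ell(e)-d(e)$ is the sign of $Y(e)-A(e)$ when this is nonzero.

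Among such flows choose one minimizing $\sum_e\ell(e)$. Suppose that $e$ is a link of $C$ and the base of $C'$, both of positive weight. Subtract a small $\varepsilon$ from both weights, and add $\varepsilon$ to the geodesic obtained by substituting $C'$ for $e$ in $C$ [cf. (G2)]. This lowers $\ell(e)$ and $d(e)$ by $\varepsilon$ and changes no other load or demand, a contradiction. Hence $\min(\ell(e),d(e))=0$ for all $e$, and the result follows. ∎

## 3 Properties of stability and loss independence

A *fitting method* assigns a quasi-metric $Y$ to every network $A$. We can judge it by the error $Y-D$ with respect to an unknown truth $D$. We can also compare its residual $Y-A$ with that of a competitor $D$. Given positive integers $\alpha$ and $\beta$ that do not depend on $n$, these two viewpoints lead to the following requirements.

> *(P1) Property of Stability.* For every network $A$, quasi-metric $D$, and $t\ge0$, we have $\nu_{\alpha t}(Y-D)\le\beta\,\nu_t(A-D)$.

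> *(P2) Property of Loss Independence.* For every network $A$, quasi-metric $D$, and $t\ge0$, we have $\nu_{\alpha t}(Y-A)\le\beta\,\nu_t(D-A)$.

The method is given neither $t$ nor the number of errors that exceed it. Since $\nu_{s+t}(B+B')\le\nu_s(B)+\nu_t(B')$, either property with constants $(\alpha,\beta)$ implies the other with constants $(\alpha+1,\beta+1)$. The next result explains the name of (P2).

**Proposition 2.** *Suppose that (P2) holds. For every quasi-metric $D$ and every nondecreasing $\rho:[0,\infty)\to[0,\infty)$,*

$$\sum_e\rho\big(|Y(e)-A(e)|/\alpha\big)\le\beta\sum_e\rho\big(|D(e)-A(e)|\big).\tag{3}$$

*Moreover, $\|Y-A\|\le\alpha\beta\,\|D-A\|$ for every symmetric norm, i.e., every norm invariant under permutations and sign changes of the entries.*

*Proof.* Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the entries of $|Y-A|$ and $|D-A|$. Taking $t=b_k$ in (P2) shows that $a_j\le\alpha b_k$ for $j>\beta(k-1)$. Thus $a_j\le\alpha b_{\lceil j/\beta\rceil}$ for all $j$, which gives (3).

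For the second claim, split the vector $(a_j)$ into $\beta$ vectors according to $j$ modulo $\beta$. Each is dominated entrywise by a permutation of $(\alpha b_k)$. Symmetric norms are monotone in the absolute values of the entries, so the triangle inequality concludes the proof. ∎

Up to its constants, (P1) is the best possible guarantee for every pattern of errors.

**Proposition 3.** *For every fitting method, every $\eta:E\to\mathbb R$, and every $t\ge0$, there are a network $A$ and a quasi-metric $D$ with $|A-D|=|\eta|$ and $\nu_t(Y-D)\ge\nu_t(\eta)/2$.*

*Proof.* Let $A$ be a constant larger than $3\max_e|\eta(e)|$, so that $A+\eta$ and $A-\eta$ are quasi-metrics. At each pair $e$, the output $Y$ differs from one of them by at least $|\eta(e)|$. One of the two therefore accounts for at least half of the pairs with $|\eta(e)|>t$. ∎

## 4 Least absolute deviations

It is not evident that any method satisfies (P1), even with unlimited computation. Small values of $t$ ask for few modifications, large values ask for small ones, and the same output must serve both. Our main result says that every $\ell_1$ fit does so.

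**Theorem 1.** *Let $Y$ be any $\ell_1$ fit of a network $A$. For every quasi-metric $D$ and every $t\ge0$, the inequalities*

$$D(e)-2t\ \le\ Y(e)\ \le\ D(e)+9t\tag{4}$$

*hold for all but at most $22\,\nu_t(A-D)$ pairs $e$. The left inequality alone fails for at most $2\,\nu_t(A-D)$ pairs.*

Thus, $\ell_1$ fitting satisfies (P1) with constants $(9,22)$ and (P2) with constants $(10,23)$. The errors above $t$ may be placed by an adversary, and their magnitudes do not enter the bound. The proof uses the flow of Proposition 1 to charge the failures of (4) to these errors, each of which carries at most one unit of flow. Combining Theorem 1 with Proposition 2 gives the following.

**Corollary 1.** *Every $\ell_1$ fit is simultaneously within the following factors of the best quasi-metric.*

1. *A factor $23\kappa$ for the loss $\sum_e\rho(|Y(e)-A(e)|)$, whenever $\rho\ge0$ is nondecreasing and $\rho(10x)\le\kappa\rho(x)$ for all $x$.*
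2. *A factor $230$ for every symmetric norm of $Y-A$, and a factor $10$ for the $\ell_\infty$ norm.*

The bound for $\ell_\infty$ is (P2) with $t=\|D-A\|_\infty$. In the first item we can take $\kappa=10^p$ for $\rho(x)=x^p$ and $\kappa=10$ for every concave $\rho$. We can take $\kappa=100$ whenever $\rho(x)/x^2$ is nonincreasing, which covers the Huber, Tukey, Cauchy, and truncated quadratic losses for all values of their scale parameters.

For the number of modified entries the argument gives a smaller constant.

**Theorem 2.** *Every $\ell_1$ fit $Y$ of a network $A$ satisfies $\nu_0(Y-A)\le8\,\nu_0(D-A)$ for every quasi-metric $D$.*

### 4.1 Fitting metrics to symmetric networks

For symmetric data one usually requires a symmetric output, which gives the $\ell_1$ metric nearness problem of Brickell et al. (2008). The restriction costs nothing.

**Corollary 2.** *Let $A$ be symmetric and let $Y$ be any metric closest to $A$ in $\ell_1$ distance. Then the conclusions of Theorems 1 and 2 and of Corollary 1 hold for $Y$.*

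*Proof.* The average of a quasi-metric and its transpose is a metric. By convexity and the symmetry of $A$, it is at least as close to $A$. Hence $Y$ is an $\ell_1$ fit. ∎

When $D$ is also symmetric, passing to unordered pairs halves both sides of each count, so the constants are unchanged.

## 5 Alternative constructions

Theorem 1 involves two choices, the $\ell_1$ objective and the inequality (1). We now vary each of them.

### 5.1 Other convex programs

Among the $\ell_p$ nearness programs, only $p=1$ satisfies (P1) or (P2).

**Proposition 4.** *For every $1<p\le\infty$ and every $n\ge3$, there is a symmetric network that differs from a metric in two entries, but differs in at least $n-2$ entries from every quasi-metric closest to it in $\ell_p$ distance.*

*Proof.* Let $A(a,b)=A(b,a)=M$ and let all other entries equal $1$. Consider the metric with distance $3$ between $a$ and $b$, distance $2$ between $a$ and every other node, and distance $1$ elsewhere. For finite $p$, the $p$th power of its distance to $A$ is $2(M-3)^p+2(n-2)$. This is less than $2(M-2)^p$ for large $M$. For $p=\infty$, its distance is $M-3<M-2$.

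A closest quasi-metric $Y$ therefore has $Y(a,b)>2$ or $Y(b,a)>2$, say the former. By (1), it modifies $(a,c)$ or $(c,b)$ for each of the other $n-2$ nodes $c$. ∎

### 5.2 Quasi-ultrametrics

A *quasi-ultrametric* satisfies (1) with the sum replaced by a maximum, and an *ultrametric* is a symmetric quasi-ultrametric. Quasi-ultrametrics encode hierarchical clusterings together with a partial order on the clusters at each resolution (Carlsson et al. 2014). For these structures the choice of a loss cannot be avoided.

**Proposition 5.** *For no constants $(\alpha,\beta)$ is there a method that outputs quasi-ultrametrics and satisfies the inequality in (P2) for all ultrametrics $D$.*

*Proof.* Take nodes $a,a'$, a set $B$ of $2\beta+1$ further nodes, and $M>\alpha$. Define a symmetric network by $A(a,b)=M$ and $A(a',b)=M+1$ for $b\in B$, with all remaining entries equal to $1$. Let $V$ be the output.

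Raising the distance between $a$ and $a'$ to $M+1$ gives an ultrametric. By (P2) with $t=0$, the output modifies at most $2\beta$ entries. Hence $V(a,b)=M$ and $V(a',b)=M+1$ for some $b\in B$, which forces $V(a',a)\ge M+1$.

Lowering the distances between $a'$ and $B$ to $M$ also gives an ultrametric. By (P2) with $t=1$, we get $V(a',a)\le1+\alpha$, a contradiction. ∎

Theorem 2, on the other hand, does extend. The reduction uses the exponential rescaling by which Cohen-Addad et al. (2022) encode ultrametric problems as metric ones.

**Theorem 3.** *There is a deterministic polynomial-time $8$-approximation for the problem of turning a network into a quasi-ultrametric by modifying the fewest entries.*

## 6 Conclusions

We showed that least absolute deviations fits a metric or quasi-metric within a constant factor of the optimum for a large family of convex and nonconvex losses at once. The underlying fact is that the sorted errors of the fit are dominated by the sorted errors of the data, which is optimal up to constants. This fails for the other $\ell_p$ programs and is unattainable for ultrametrics. Our results assume that all dissimilarities are observed and that the linear program is solved exactly. We have not determined the best constants in place of $9$, $22$, and $8$.

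## 7 Appendix: Proofs

**Proof of Theorem 1.** We rely on two lemmas about the geodesics of $Y$. Both are proved by random pivoting in the manner of Ailon et al. (2008). Randomness is used only in the analysis.

Call $Z\subseteq E$ a *cut* if every triple with base in $Z$ has a link in $Z$. By (G1) and induction, every geodesic with base in a cut has a link in that cut.

**Lemma 1.** *Let $L\subseteq H\subseteq E$ be such that every triple with base in $L$ has a link in $H$. Then:*

1. *There is a cut $Z\supseteq L$ with $|Z\setminus H|\le|Z\cap H|-|L|$.*
2. *There is a cut $Z'$ with $|Z'\setminus H|\le|L|$ such that each pair in $L\setminus Z'$ is the base of a triple with both links outside $L$.*

*Proof.* Start with $Z=L$. Call a triple *bad* if its base is in the current set $Z$ and neither link is. For a node $s$, define three moves.

- The *forward move* adds $(u,v)$ to $Z$ for every bad triple $[s,u,v]$.
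- The *backward move* adds $(u,v)$ to $Z$ for every bad triple $[u,v,s]$.
- The *full move* makes both kinds of additions and simultaneously removes $(u,v)$ for every bad triple $[u,s,v]$.

No move at $s$ alters a pair containing $s$. Using (G3), we have the following two facts.

(a) If $[s,a,b]$ is a triple with $(s,a)\notin Z$ and $(s,b)\in Z$, then $(a,b)\in Z$ after a forward or full move at $s$.

(b) If $[a,s,b]$ is a triple with both links outside $Z$, then $(a,b)\notin Z$ after a full move at $s$.

The next claim parallels Lemma 2.2 of Cohen-Addad et al. (2022).

**Claim 1.** *Immediately after a move, no pair altered by that move is a link or the base of a bad triple.*

*Proof.* Suppose that $(u,v)$ was added because of $[s,u,v]$. It can now occur in a bad triple only as the base, say of $[u,x,v]$. Then $[s,u,x,v]$ is a geodesic, with $(s,u)\notin Z$ and $(s,v)\in Z$. By (a), we have $(u,x)\in Z$ if $(s,x)\in Z$, and $(x,v)\in Z$ otherwise. So $[u,x,v]$ is not bad.

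Suppose that $(u,v)$ was removed because of $[u,s,v]$. It can now occur in a bad triple only as a link, say of $[u,v,x]$. Then $[u,s,v,x]$ is a geodesic. If $(s,x)\in Z$, then $(v,x)\in Z$ by (a). Otherwise $(u,x)\notin Z$ by (b). So $[u,v,x]$ is not bad.

The remaining cases follow by reversing all directions. ∎

By Claim 1, a triple that is bad after a move was bad before it, and no pair is altered twice. Every bad triple therefore has its base in $L$, both links outside $L$, and at least one link in $H$. Each process below runs until no bad triple remains, at which point $Z$ is a cut. This happens almost surely, since each step eliminates a bad triple with probability at least $1/(2n)$.

For the first statement, choose at each step one of the $2n$ forward and backward moves uniformly at random. Let $T$ be the current number of bad triples. Within one move, distinct bad triples add distinct pairs. Each link of a bad triple is added on account of that triple by exactly one move. The expected number of pairs added inside $H$ is thus at least $T/(2n)$, and the expected number added outside $H$ is at most $T/(2n)$. Summing over the steps, the final set satisfies

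$$\mathbb E|Z\setminus H|\le\mathbb E|Z\cap H|-|L|.$$

Some outcome has the required property.

For the second statement, make full moves at uniformly random nodes. The expected number of removals in a step is exactly $T/n$, and the expected number of additions outside $H$ is at most $T/n$. There are at most $|L|$ removals in total, so some final set $Z'$ satisfies $|Z'\setminus H|\le|L|$. Each removed pair was the base of a bad triple, whose links lie outside $L$. ∎

For the second lemma, let $Q$ be the complement of a cut. A *$Q$-geodesic* is a geodesic with all links in $Q$. Subsequences of $Q$-geodesics are $Q$-geodesics, and (G2) also holds for $Q$-geodesics. Write $e\sqsubseteq f$ if $e$ is a link of a $Q$-geodesic with base $f$. This relation is reflexive and transitive on $Q$. A set $U\subseteq Q$ is *upward closed* if $e\in U$ and $e\sqsubseteq f$ imply $f\in U$. When adjacent symbols in a chain below denote the same node, that node is understood to be listed once.

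The lemma is a relative of the result of Patel (2008) that a partial order has an ordered bipartition separating at least half of its comparable pairs. Here no global order is available.

**Lemma 2.** *If $U\subseteq Q$ is upward closed, there is a function $g:E\to[0,1]$ vanishing outside $U$ such that $\sum_e g(e)\ge|U|/3$ and the sum of $g$ over the links of any $Q$-geodesic is at most $1$.*

*Proof.* Each pair in $U$ is *open*, *marked*, or *erased*, and initially all are open. A triple is *live* if its base and both links are open pairs of $U$. While a live triple exists, choose a node $s$ uniformly at random and simultaneously

- mark $(u,v)$ for every live triple $[u,s,v]$, and
- erase $(u,v)$ for every live triple $[s,u,v]$ or $[u,v,s]$.

By (G3) these instructions never conflict. The process ends almost surely.

**Claim 2.** *The following hold at all times for $e,f\in U$.*

> *(I1) If $e\sqsubseteq f$ and $e$ is marked, then $f$ is marked.*

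> *(I2) If $e\sqsubseteq f$ and $f$ is erased, then $e$ is erased.*

> *(I3) If $e$ and $f$ are distinct links of a $Q$-geodesic and $e$ is marked, then $f$ is erased.*

*Proof.* The statements hold initially. Assume that they hold before a step at $s$. Unless stated otherwise, states refer to that moment. Upward closure, (I1), and (I2) give

$$e\sqsubseteq h\sqsubseteq f,\quad e\text{ open},\quad f\text{ not marked}\quad\Longrightarrow\quad h\text{ open}.\tag{5}$$

For (I1), suppose that the step marks $e=(u,v)$ and that $e\sqsubseteq f=(u',v')$. Then $[u',u,s,v,v']$ is a $Q$-geodesic. The pair $f$ is not erased, by (I2). If it is not already marked, then $(u',s)$ and $(s,v')$ are open by (5). So $[u',s,v']$ is live and the step marks $f$.

For (I2), suppose that the step erases $f=(u,v)$, say because of $[u,v,s]$, and that $e=(a,b)\sqsubseteq f$. Then $[u,a,b,v,s]$ is a $Q$-geodesic, and

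$$(v,s)\sqsubseteq(b,s)\sqsubseteq(a,s)\sqsubseteq(u,s).$$

By (5), both $(b,s)$ and $(a,s)$ are open. The pair $e$ is not marked, by (I1). So either it is already erased, or $[a,b,s]$ is live and the step erases it.

For (I3), suppose that the step marks $e=(u,v)$ and that $f=(a,b)$ is a later link. Then $[u,s,v,a,b]$ is a $Q$-geodesic. The pair $(s,b)$ is not marked, since otherwise (I3) would imply that $(u,s)$ is erased. As $(s,v)\sqsubseteq(s,a)\sqsubseteq(s,b)$, both $(s,a)$ and $(s,b)$ are open by (5). The pair $f\sqsubseteq(s,b)$ is not marked, by (I1). So either it is already erased, or $[s,a,b]$ is live and the step erases it.

The remaining cases follow by reversing all directions. ∎

When the process ends, let $g=1$ on marked pairs, $g=1/2$ on open pairs, and $g=0$ elsewhere. Consider a $Q$-geodesic. If it has a marked link, the sum of $g$ over its links is $1$ by (I3).

Otherwise it suffices to rule out three open links. Suppose that $(a,b)$, $(c,x)$, and $f$ are open links in this order. The pair $(a,x)$ lies in $U$ and is not marked, since (I3) would then imply that $f$ is erased. Because $(c,x)\sqsubseteq(b,x)\sqsubseteq(a,x)$, both $(b,x)$ and $(a,x)$ are open by (5). Thus $[a,b,x]$ is live, which contradicts termination.

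Finally, consider a step with $T$ live triples. It marks exactly $T/n$ pairs in expectation, because distinct triples with the same middle node have distinct bases. It erases at most $2T/n$ pairs in expectation. The final numbers $M$, $R$, and $O$ of marked, erased, and open pairs therefore satisfy $\mathbb E R\le2\,\mathbb E M$. Hence

$$|U|=\mathbb E[M+R+O]\le3\,\mathbb E[M+O/2]=3\,\mathbb E\sum_e g(e),$$

and some outcome gives the required function. ∎

We return to the proof of Theorem 1. Fix the flow of Proposition 1 and define $w:=D-Y$ and

$$F:=\{e:|A(e)-D(e)|>t\},\qquad H:=\{e:w(e)>t\},\qquad L:=\{e:w(e)>2t\}.$$

Since $D$ is a quasi-metric and $Y$ is additive along geodesics, every geodesic satisfies

$$w(x_0,x_l)\le\sum_i w(x_i,x_{i+1}).\tag{6}$$

In particular, $L$ and $H$ satisfy the hypothesis of Lemma 1.

For $e\notin F$, the inequality $w(e)>t$ implies $Y(e)<A(e)$, and $w(e)<-t$ implies $Y(e)>A(e)$. It follows from (2) that

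$$e\in H\setminus F\ \Rightarrow\ \ell(e)=0,\ d(e)=1,\tag{7}$$

$$e\notin F,\ w(e)<-t\ \Rightarrow\ \ell(e)=1,\ d(e)=0.\tag{8}$$

Write $k_+:=|F\cap H|$. We treat the two inequalities in (4) separately.

*Proof of the left inequality in (4).* This inequality fails exactly on $L$. Let $Z$ be the cut from the first part of Lemma 1. Every geodesic with base in $Z$ has a link in $Z$, so the total demand of $Z$ is at most its total load. By (7) and the bound $\ell\le1$,

$$0\le\sum_{e\in Z}\big(\ell(e)-d(e)\big)\le|Z\setminus H|-|Z\cap H|+2k_+\le2k_+-|L|.$$

Therefore

$$|L|\le2k_+,\tag{9}$$

which proves the last assertion of the theorem.

*Proof of the right inequality in (4).* This inequality fails exactly when $w(e)<-9t$. Let $Z'$ be the cut from the second part of Lemma 1, and put $Q:=E\setminus Z'$ and $m:=|Z'\setminus H|$. By (9) and (7),

$$m\le2k_+\qquad\text{and}\qquad\sum_{e\in Z'}\ell(e)\le m+k_+.\tag{10}$$

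A pair in $Q$ is either outside $L$ or the base of a triple with both links outside $L$. Hence $w\le4t$ on $Q$, by (6).

Define the upward closed set

$$U:=\{f\in Q:\ e\sqsubseteq f\text{ for some }e\text{ with }w(e)<-9t\}.$$

If $f=(u,v)\in U$ is witnessed by $e=(a,b)$, then $[u,a,b,v]$ is a $Q$-geodesic, and (6) gives

$$w(f)\le4t+w(e)+4t<-t.$$

Thus $U$ is disjoint from $H$, and (8) applies to every pair in $U\setminus F$. Write $k_-:=|F\cap U|$, so that $k_++k_-\le|F|$.

Take $g$ from Lemma 2, and let $g(C)$ be its sum over the links of a geodesic $C$. There are two kinds of geodesics with $\mu(C)g(C)>0$.

- *The geodesic has $j\ge1$ links in $Z'$.* Removing them leaves at most $j+1$ pieces, each a $Q$-geodesic. Hence $g(C)\le j+1\le2j$. By (10), these geodesics contribute at most $2(m+k_+)$ to $\sum_C\mu(C)g(C)$.
- *The geodesic has no link in $Z'$.* Then $g(C)\le1$. Since $C$ has a link in $U$, its base is in $U$. The base has positive demand, so it lies in $F$ by (8). As demands are at most $1$, these geodesics contribute at most $k_-$.

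Every pair in $U\setminus F$ has load $1$, and $g\le1$ on $U\cap F$. Consequently,

$$\frac{|U|}{3}\le\sum_e g(e)\le k_-+\sum_e g(e)\ell(e)=k_-+\sum_C\mu(C)g(C)\le2(k_-+k_++m).$$

A pair with $w(e)<-9t$ lies in $U$ or in $Z'\setminus H$. Together with (9), this shows that the number of pairs violating (4) is at most

$$|L|+|U|+m\ \le\ 8k_++6k_-+7m.\tag{11}$$

By (10), the right-hand side is at most $22k_++6k_-\le22|F|$, completing the proof. ∎

**Proof of Theorem 2.** Repeat the preceding proof with $t=0$. Now $L=H=\{e:w(e)>0\}$ is itself a cut by (6), so we may take $Z'=L$ and $m=0$. By (11), $Y$ differs from $D$ on at most $8k_++6k_-$ pairs.

Any other pair on which $Y$ differs from $A$ has $w(e)=0$ and $D(e)\ne A(e)$. It therefore lies in $F\setminus(H\cup U)$. Hence

$$\nu_0(Y-A)\le8k_++6k_-+\big(|F|-k_+-k_-\big)\le8|F|.\qquad∎$$

**Proof of Theorem 3.** Let $r(e)$ be the rank of $A(e)$ among the distinct values of $A$ in increasing order, and put $A'(e):=n^{r(e)}$. These numbers have $O(n^2\log n)$ bits. For a network $B$ and a set $S\subseteq E$, let $B_S$ be obtained by raising the entries in $S$ to $\max_e B(e)$.

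Compute an $\ell_1$ fit $Y$ of $A'$, and let $S$ be the set of pairs on which $Y\ne A'$. Output the directed minimum chain cost (Carlsson et al. 2016) of $A_S$, namely

$$V(e):=\min_{C\text{ with base }e}\ \ \max_{f\text{ link of }C}A_S(f).$$

Concatenating chains shows that $V$ is a quasi-ultrametric.

We first check that $V=A$ outside $S$. For $e\notin S$, the chain with one link gives $V(e)\le A(e)$. If the inequality were strict, some chain of distinct nodes with base $e$ would have all its links outside $S$ and of rank below $r(e)$. The sum of $Y$ over these links would be at most $(n-1)\,n^{r(e)-1}<Y(e)$, contradicting (1).

Now let $V^*$ be any quasi-ultrametric and $F$ the set on which it differs from $A$. Let $D(e)$ be the minimum sum of $A'_F$ over the links of a chain with base $e$. Then $D$ is a quasi-metric. For $e\notin F$, every such chain has a link in $F$ or, by the inequality defining a quasi-ultrametric, a link $f$ with $A(f)\ge A(e)$. In either case its sum is at least $A'(e)$. Thus $D=A'$ outside $F$, and Theorem 2 gives $|S|\le8|F|$. ∎

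## References

Ailon N, Charikar M, Newman A (2008) Aggregating inconsistent information: ranking and clustering. J ACM 55(5)

Azar Y, Epstein L, Richter Y, Woeginger GJ (2004) All-norm approximation algorithms. J Algorithms 52(2)

Bandyapadhyay S, Lochet W, Lokshtanov D, Saurabh S, Sonar C, Surianarayanan V, Xue J (2026) How to fix a broken metric: a linear kernel, tight bounds, and tree metrics. arXiv:2610.07690

Brickell J, Dhillon IS, Sra S, Tropp JA (2008) The metric nearness problem. SIAM J Matrix Anal Appl 30(1)

Candès EJ, Romberg J, Tao T (2006) Stable signal recovery from incomplete and inaccurate measurements. Comm Pure Appl Math 59(8)

Carlsson G, Mémoli F, Ribeiro A, Segarra S (2014) Hierarchical quasi-clustering methods for asymmetric networks. In: ICML. arXiv:1404.4655

Carlsson G, Mémoli F, Ribeiro A, Segarra S (2016) Hierarchical clustering of asymmetric networks. arXiv:1607.06294

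Charikar M, Gao R (2024) Improved approximations for ultrametric violation distance. In: SODA

Cohen A, Dahmen W, DeVore R (2009) Compressed sensing and best $k$-term approximation. J Amer Math Soc 22(1)

Cohen-Addad V, Fan C, Lee E, de Mesmay A (2022) Fitting metrics and ultrametrics with minimum disagreements. In: FOCS. arXiv:2208.13920

Davies S, Moseley B, Newman H (2024) Simultaneously approximating all $\ell_p$-norms in correlation clustering. In: ICALP

Fan C, Raichel B, Van Buskirk G (2018) Metric violation distance: hardness and approximation. In: SODA

Gilbert AC, Jain L (2017) If it ain't broke, don't fix it: sparse metric repair. In: Allerton Conference on Communication, Control, and Computing

*Metric Repair and Testing via Metric Nearness* (2026) Preprint, arXiv:2612.20704

Patel V (2008) Partitioning posets. Order 25(2)
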